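# Minimax Policy Choice in Time Series with Infinite-Order Carryover Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a binary policy can be chosen from one randomized time series of length $T$ when expected outcomes depend nonparametrically on the whole treatment path. Outcomes are bounded, propensity scores are known, the welfare ordering is invariant, and the effect of lag $j$ is bounded by a known nonincreasing sequence $a_j$. Under fair-coin assignment and mean-square bounds, the order of the minimax one-period regret is given, for every $a$ and $T$, by a fractional relaxation of the problem of choosing a Markov order. The truncated empirical welfare rule of Kitagawa, Wang and Xu (2022) attains the unrelaxed value. It loses a factor of order at most $\sqrt{\log T}$, and loses exactly this order when $a_j=j^{-\alpha}$ with $\alpha>1/2$. For this profile, under pointwise bounds and Markov assignment, the minimax per-period regret of an $H$-period plan has order $\min\{1,\sum_{j\le H}(j+\log T)^{-\alpha}\}$ for every $H$.

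## 1 Introduction

The effect of an economic policy can depend on the policies that preceded it. A planner who learns from a single time series must then act after a history that has never occurred before. Kitagawa, Wang and Xu (2022), henceforth KWX, propose Time-series Empirical Welfare Maximization (T-EWM) for such problems. When carryover has infinite order, their rule truncates the history at lag $m$ and compares the treatments over past dates whose last $m$ treatments match the current ones. They bound the conditional regret by a truncation bias plus a sampling error, which has order $(T-m)^{-1/2}$ for fixed $m$ (their Section 2.4).

This leaves three questions. First, what regret results once $m$ is chosen well? Second, can a rule that does not match histories do better? Third, how does the answer change when the planner sets policy for many periods? KWX leave middle-run and long-run welfare to future research.

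We study these questions given a bound $a_j$ on the effect of lag $j$. For fair-coin assignment and mean-square bounds, we find the order of the minimax one-period regret for every nonincreasing profile $a$, and the order of the worst-case regret of T-EWM for every $m$. Both come from one objective function, in which lag $j$ receives a price $\lambda_j\in[0,1]$. T-EWM corresponds to prices in $\{0,1\}$. This restriction costs only a constant under geometric decay. When $a_j=j^{-\alpha}$ with $\alpha>1/2$, the best truncation has regret of order $(\log T)^{1/2-\alpha}$, while the minimax order is $(\log T)^{-\alpha}$. No profile permits a gain of larger order. Nonnegative weights on past dates, chosen from the treatment path, cannot deliver this gain.

For the same polynomial profile, with pointwise bounds and the Markov assignment of KWX's examples, we find the order of the minimax regret at every horizon $H$. The difficulty is that a planner who sets $H$ treatments steers the economy to atypical histories, where a mean-square error bound says little. We show that matching low-order moments forces the estimation error to have exponential tails. As a result, the per-period regret grows at most linearly in $H$. A construction with randomly planted treatment plans shows that the bound is sharp.

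Our criterion comes from the treatment choice literature (Manski, 2004; Kitagawa and Tetenov, 2018), and the causal model from Bojinov and Shephard (2019). An earlier version of KWX includes a minimax lower bound for a finite-order model. Hu and Wager (2023) prove that minimax rates for off-policy evaluation can be slower than parametric in geometrically mixing, partially observed systems. Guo and Liang (2026) study experimental design with linear carryover, Kitagawa and Martinalli (2026) choose policy paths in structural VARs, and Aggarwal (2026) studies minimax prediction with log-odds that are linear in infinitely many lags. We allow interactions of every order among lags.

The analysis also draws on nonparametric estimation. Learning from low-degree Walsh coefficients goes back to Linial, Mansour and Nisan (1993), and our first lower bound uses the hardest-hyperrectangle idea of Donoho, Liu and MacGibbon (1990). Biau (2026a,b) gives minimax bounds for i.i.d. regression on a finite cube, in particular under a bound on total influence. Here each lag has its own bound, the observations are overlapping windows, and the decision is made at the last of those windows. For Lipschitz operators with algebraically decaying input spectrum, Adcock, Maier and Parhi (2025) conjecture that their upper bound can be improved by a similar logarithmic factor. Their class differs from ours, and we do not settle that conjecture.

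Section 2 presents the model and the one-period results. Section 3 treats multi-period welfare, and Section 4 concludes. Proofs are in the Appendix.

## 2 Model and one-period policy choice

### 2.1 Treatment paths, welfare, and regret

Treatments are coded as $W_t\in\{-1,1\}$ for all integers $t<T$, where $T\ge2$. The planner observes $(W_t,Y_t)$ for $0\le t<T$. Write $Z_t=(W_{t-1},W_{t-2},\dots)$ for the history and $X_t=(W_t,Z_t)$ for the treatment path. Coordinates are indexed by lag, so those of $Z_t$ start at $1$ and those of $X_t$ at $0$. Let $\mathcal F_t$ be generated by all treatments and outcomes up to date $t$. The measurable function $\mu_t(x)\in[-1,1]$ is the expected outcome at date $t$ under path $x$.

**Assumption 2.1** (Bounded outcomes and exogeneity). For $0\le t<T$, we have $|Y_t|\le1$ and $\mathsf E[Y_t\mid\mathcal F_{t-1},W_t]=\mu_t(X_t)$.

This is what the boundedness, unconfoundedness and exogeneity conditions of KWX deliver in their infinite-order model (their Appendix A.3.2).

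**Assumption 2.2** (Strict overlap). For all $t<T$, the propensity score $\Pr(W_t=1\mid\mathcal F_{t-1})$ is a known function of $(t,Z_t)$ with values in $[\kappa,1-\kappa]$, where $0<\kappa\le1/2$.

The design is *Markov* if the propensity score depends only on $W_{t-1}$, as in Examples 1 and 2 of KWX. It is *balanced* if the propensity score is $1/2$. In both cases $X_t$ has a time-invariant law $\nu$, and $\|\cdot\|$ denotes the norm of $L^2(\nu)$.

At date $T$ the planner chooses a plan $u\in\{-1,1\}^H$. Its $k$-th period has path $X_k^u=(u_k,\dots,u_1,Z_T)$. Per-period welfare conditional on the history is
$$\mathcal W_T(u)=\frac1H\sum_{k=1}^H\mu_{T+k-1}(X_k^u).$$
Define $\bar{\mathcal W}(u)$ in the same way, with $\bar\mu=T^{-1}\sum_{t=0}^{T-1}\mu_t$ in place of each $\mu_{T+k-1}$.

**Assumption 2.3** (Invariance of the welfare ordering). For a constant $c_0\ge1$, almost surely and for all $u$,
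$$\max\mathcal W_T-\mathcal W_T(u)\le c_0\,[\max\bar{\mathcal W}-\bar{\mathcal W}(u)].$$

This adapts Assumption 2.4 of KWX so that it does not refer to a truncation order. It conditions on the full history and averages over all dates. Our lower bounds use only time-invariant $\mu_t$, for which it holds automatically.

For a function $f$ of the path, let $f^j$ be its value after lag $j$ is reversed, and set $D_jf=(f-f^j)/2$.

**Definition 2.1** (Carryover classes). Fix a design and numbers $a_1\ge a_2\ge\dots\ge0$. The class $\mathcal P_\infty(a)$ contains the processes that satisfy Assumptions 2.1–2.3 and $\|D_j\mu_t\|_\infty\le a_j$ for all $t$ and $j\ge1$. For the balanced design, the larger class $\mathcal P_2(a)$ requires only $\|D_j\mu_t\|\le a_j$.

The first class is a nonlinear version of a bound on impulse responses. The second uses, up to scale, the functional dependence measure of Wu (2005).

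The regret of a possibly randomized rule $\hat u$ is
$$\mathcal R(\hat u)=\mathsf E[\max\mathcal W_T-\mathcal W_T(\hat u)].$$
The expectation covers the data and the realized history. The minimax regret is $\mathcal R^*_{T,H}(\mathcal P)=\inf_{\hat u}\sup_{\mathcal P}\mathcal R(\hat u)$. We write $\lesssim$ and $\asymp$ for inequality and equality up to positive constant factors.

### 2.2 Fractional truncation

For the rest of this section, the design is balanced and $H=1$. For a finite set of lags $S$, let $\chi_S(z)=\prod_{j\in S}z_j$ and $\lambda(S)=\sum_{j\in S}\lambda_j$. Given prices $\lambda_j\in[0,1]$, define
$$\mathcal S_\lambda=\{S\subset\{1,2,\dots\}\text{ finite}:\lambda(S)<1\},\qquad V_T(\lambda)=\sum_{j\ge1}\lambda_ja_j^2+\frac{|\mathcal S_\lambda|}{T},$$
$$r_T(a)^2=\min\Big\{1,\ \inf_\lambda V_T(\lambda)\Big\}.$$

If $V_T(\lambda)<\infty$, only finitely many prices are below $1$, and sorting the prices in increasing order does not raise $V_T$. Rounding prices of at least $1/2$ up to $1$ at most doubles it. Call $\lambda$ *reduced* if it is nondecreasing and, for some $N\ge0$, satisfies $\lambda_j<1/2$ for $j\le N$ and $\lambda_j=1$ for $j>N$. For reduced $\lambda$, consider the rule
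$$\hat u_\lambda=\operatorname{sign}\sum_{t=N}^{T-1}K_\lambda(Z_t,Z_T)\,W_tY_t,\qquad K_\lambda(z,z')=\sum_{S\in\mathcal S_\lambda}\chi_S(z)\chi_S(z'),\tag{1}$$
where $\operatorname{sign}0=1$. It maximizes an empirical welfare in which past dates can have negative weights.

The prices $\lambda_j=1\{j>m\}$ give $K_\lambda(z,z')=\prod_{j\le m}(1+z_jz_j')$. This is $2^m$ times the indicator that the last $m$ treatments match. Rule (1) is then the T-EWM rule of order $m$, which we denote by $\hat u^{(m)}$.

**Theorem 2.1.** *Under the balanced design, for every nonincreasing $a$ and every $T\ge2$,*
$$\frac{r_T(a)}{72}\le\mathcal R^*_{T,1}(\mathcal P_2(a))\le30\,c_0\,r_T(a).$$
*For every reduced $\lambda$, rule (1) has regret at most $20c_0\sqrt{V_T(\lambda)}$ on $\mathcal P_2(a)$.*

The proof is in Appendix A.2. In particular, uniformly consistent policy choice over $\mathcal P_2(a)$ is possible if and only if $\sum_ja_j^2<\infty$.

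### 2.3 The regret of the T-EWM rule

Remark 2.4 of KWX suggests giving past dates unequal nonnegative weights. We therefore define a *matching rule* as one of the form $\operatorname{sign}\sum_t\omega_tW_tY_t$, where the $\omega_t\ge0$ are arbitrary functions of the treatments.

**Theorem 2.2.** *Under the balanced design with $H=1$, the following hold for every nonincreasing $a$ and every $T\ge2$, with constants depending only on $c_0$.*

*(i) For $0\le m<T$, and for $\mathcal P$ equal to either $\mathcal P_2(a)$ or $\mathcal P_\infty(a)$,*
$$\sup_{\mathcal P}\mathcal R(\hat u^{(m)})\asymp\min\Big\{1,\ \frac{2^m}T+\sum_{j>m}a_j^2\Big\}^{1/2}.$$

*(ii) For the best $m$, this regret is $\lesssim\sqrt{\log T}\;r_T(a)$.*

*(iii) Every matching rule has worst-case regret $\gtrsim\min\{1,\sqrt n\,a_n\}$ on $\mathcal P_\infty(a)$, where $n=\lceil16\log T\rceil$.*

The proof is in Appendix A.3.

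**Example 1.** For each $m\ge1$, either $\lambda(\{1,\dots,m\})\ge1$ or $|\mathcal S_\lambda|\ge2^m$. Hence $r_T(a)^2\ge\min\{1,a_m^2,2^m/T\}$. This gives the minimax lower bounds in the following table of orders, where $0<\rho<1$ and $\alpha>1/2$ are fixed.

| Profile $a_j$ | Best T-EWM rule | Minimax regret on $\mathcal P_2(a)$ |
|---|---|---|
| $1\{j\le q\}$ | $\min\{1,\sqrt{2^q/T}\}$ | the same |
| $\rho^j$ | $T^{-\log(1/\rho)/\log(2/\rho^2)}$ | the same |
| $j^{-\alpha}$ | $(\log T)^{1/2-\alpha}$ | $(\log T)^{-\alpha}$ |

For the last upper bound, take an integer $m\ge1$ and the prices
$$\lambda_j=\frac2m\log\max\{1,j/m\},\qquad j\ge0.\tag{2}$$
Lag $0$ is included for use in Section 3. Since $1\{\lambda(S)<k\}\le e^{m(k-\lambda(S))}$, these prices satisfy
$$\#\{S:\lambda(S)<k\}\le e^{km}\prod_{j\ge0}(1+e^{-m\lambda_j})\le e^{(k+3)m},\qquad\sum_{j\ge1}\lambda_jj^{-2\alpha}\lesssim m^{-2\alpha}.\tag{3}$$
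Capping the prices at $1$ and taking $m=\lfloor(\log T)/8\rfloor$ gives $V_T\lesssim(\log T)^{-2\alpha}$ for large $T$.

The resulting rule matches the latest $m$ treatments exactly. It extrapolates across earlier ones, using interactions whose order falls with the lag. By Theorem 2.2(iii), no matching rule achieves this rate.

## 3 Multi-period welfare

### 3.1 Regret bound

We now allow any horizon and any Markov design. Because the planner can move to unlikely paths, we use the pointwise class.

**Theorem 3.1.** *Let $a_j=j^{-\alpha}$ with $\alpha>1/2$. Under any Markov design, for all $T\ge2$ and $H\ge1$,*
$$\mathcal R^*_{T,H}(\mathcal P_\infty(a))\asymp\min\Big\{1,\ \sum_{j=1}^H(j+\log T)^{-\alpha}\Big\},$$
*with constants depending only on $(\alpha,\kappa,c_0)$. The lower bound holds for every design satisfying Assumption 2.2, even with noiseless outcomes.*

The proof is in Appendices A.5 and A.6. For $H\le\log T$, the order is $\min\{1,H(\log T)^{-\alpha}\}$. If $\alpha>1$, it levels off at $(\log T)^{1-\alpha}$, so that arbitrarily long plans can be learned. If $1/2<\alpha\le1$, the regret vanishes exactly when $H=o((\log T)^\alpha)$.

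### 3.2 Bounding the error at unusual histories

Fix a Markov design, an integer $N$, and prices $0\le\lambda_0\le\lambda_1\le\cdots$. Let $\mathcal V_k$ be the span of the $\chi_S$ with $S\subset\{0,\dots,N\}$ and $\lambda(S)<k$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$ in $L^2(\nu)$.

**Proposition 3.1.** *There are constants $k_0$ and $C$, depending only on $\kappa$, with the following property. If $r>0$ and a function $g$ of lags $0,\dots,N$ satisfies*
$$\sum_j\lambda_j\|D_jg\|_\infty^2\le r^2\qquad\text{and}\qquad\|\Pi_{k_0}g\|_\infty\le r,$$
*then $\mathsf E_\nu\exp\{|g|/(Cr)\}\le C$.*

The proof is in Appendix A.4. Its last step follows the argument of Gromov and Milman (1983) and Aida and Stroock (1994) that a Poincaré inequality implies exponential tails. Here low-order polynomials take the place of constants. One cannot expect a uniform bound at the same scale: see the lower bounds for uniform polynomial approximation of Ivanisvili, Vershynin and Xie (2024). Our multi-period lower bound uses bumps on Hamming balls, as theirs do.

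The rule attaining Theorem 3.1 selects a function that obeys the carryover bounds and fits the low-order sample moments. It then optimizes the plan for that function. The proposition applies to the estimation error with $r\asymp(\log T)^{-\alpha}$, so that maximizing over $2^k$ paths costs a factor of order $k$.

## 4 Conclusion

Under balanced assignment and mean-square carryover bounds, the best truncated T-EWM rule is within a factor of order $\sqrt{\log T}$ of the minimax one-period regret. This factor is sharp, and fractional truncation removes it. Under Markov assignment and pointwise polynomial bounds, Theorem 3.1 gives the minimax order at every horizon.

Our rules use the profile $a$ and the propensity score, and the model has no other covariates. The multi-period rule solves a linear program of exponential size, so it establishes attainability only. We do not address adaptation to unknown $a$ or multi-period rates for other profiles.

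## A Appendix

### A.1 Preliminaries

We use five standard facts. For (F1) and (F5), see O'Donnell (2014, Chapters 1, 2 and 8).

**(F1)** Under the balanced design, the $\chi_S$ form an orthonormal basis, and $\|D_jf\|^2=\sum_{S\ni j}\langle f,\chi_S\rangle^2$.

**(F2)** Under the balanced design and for $s\ne t$, the coordinatewise product $Z_sZ_t$ consists of independent fair signs. Indeed, a finite nonempty $S$ differs from its translates, so $\mathsf E\chi_S(Z_sZ_t)=0$.

**(F3)** A linear combination $U$ of independent fair signs or centered uniform variables satisfies $\mathsf EU^4\le3(\mathsf EU^2)^2$. The Hölder and Paley–Zygmund inequalities then give $\mathsf E|U|\ge(\mathsf EU^2/3)^{1/2}$ and $\Pr(U^2\ge\mathsf EU^2/4)\ge3/16$.

**(F4)** (Azuma–Hoeffding.) If adapted indicators $I_i$ have conditional means at least $\kappa$, and $b_i>0$, then
$$\Pr\Big(\sum b_iI_i\le\frac\kappa2\sum b_i\Big)\le\exp\Big\{-\frac{\kappa^2(\sum b_i)^2}{2\sum b_i^2}\Big\}.$$

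**(F5)** A square-integrable function of independent variables $\varepsilon_j$ has an orthogonal decomposition $f=\sum_Sf_S$ over finite sets, where $f_S$ depends only on $(\varepsilon_j)_{j\in S}$. Redrawing $\varepsilon_j$ changes $f$ by a variable with second moment $2\sum_{S\ni j}\mathsf Ef_S^2$.

In every lower bound, we draw a time-invariant $\mu$ independently of the treatments and bound the average regret. The planner may be told the entire treatment path. We write $\phi(y)=\frac12\tanh(2y)$, so that $|\phi|\le1/2$, $|\phi'|\le1$ and $|\phi(y)-y|\le y^2$.

### A.2 Proof of Theorem 2.1

**Upper bound.** Let $\lambda$ be reduced, $V=V_T(\lambda)$ and $d=|\mathcal S_\lambda|\le TV$. Regret never exceeds $2$, so assume $V\le1$. All subsets of $\{1,\dots,N\}$ of size at most two belong to $\mathcal S_\lambda$. Hence $N\le\sqrt{2d}$.

Put $f_t(z)=[\mu_t(1,z)-\mu_t(-1,z)]/2$, and let $\bar f$ be its average over $0\le t<T$. Then $\|D_jf_t\|\le a_j$ and $\mathsf E[W_tY_t\mid\mathcal F_{t-1}]=f_t(Z_t)$. Let $\hat f$ be the sum in (1) divided by $T$. Assumption 2.3 gives
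$$\mathcal R(\hat u_\lambda)\le2c_0\,\mathsf E|\hat f-\bar f(Z_T)|.$$

Define the vectors
$$\Phi=(\chi_S)_{S\in\mathcal S_\lambda},\qquad\theta_t=\mathsf E[f_t(Z_t)\Phi(Z_t)],\qquad\zeta_t=W_tY_t\Phi(Z_t)-\theta_t.$$
In Euclidean norm, $|\theta_t|\le1$ and $\mathsf E|\zeta_t|^2\le d$. For $s\ne t$, (F2) gives $\mathsf EK_\lambda(Z_s,Z_t)^2=d$, and hence $|\mathsf E[\zeta_s\cdot\zeta_t]|\le2\sqrt d$.

The first $N$ lags of $Z_t$ are independent of $\mathcal F_{t-N-1}$. Thus $\mathsf E[\zeta_t\mid\mathcal F_{t-N-1}]$ lists Walsh coefficients of $f_t-\mathsf E[f_t\mid z_1,\dots,z_N]$ in those lags, with the other lags held fixed. By Bessel's inequality and (F1),
$$\mathsf E\big|\mathsf E[\zeta_t\mid\mathcal F_{t-N-1}]\big|^2\le\sum_{j>N}a_j^2\le V.$$

Let $Q=\max_{n<T}\mathsf E|\sum_{t=N}^n\zeta_t|^2$. Expand the square, and for each $t$ group the terms with $s<t-N$ into one partial sum. That sum is $\mathcal F_{t-N-1}$-measurable, so the Cauchy–Schwarz inequality gives
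$$Q\le Td+4TN\sqrt d+2T\sqrt{VQ}\le7T^2V+2T\sqrt{VQ}.$$
Therefore $\sqrt Q\le4T\sqrt V$.

The error $\hat f-\bar f(Z_T)$ is the sum of three parts.

1. The term $T^{-1}\sum_{t=N}^{T-N-1}\zeta_t\cdot\Phi(Z_T)$ has mean absolute value at most $4\sqrt V$, because $\Phi(Z_T)$ is independent of these $\zeta_t$ and has orthonormal entries.
2. There remain at most $N$ terms of $\hat f$ and at most $2N$ omitted terms $\theta_t\cdot\Phi(Z_T)/T$. They contribute at most $(N\sqrt d+2N)/T\le5V\le5\sqrt V$.
3. The part of $\bar f$ outside $\mathcal S_\lambda$ has squared norm at most $\sum_S\lambda(S)\langle\bar f,\chi_S\rangle^2\le V$, by (F1).

Thus $\mathcal R(\hat u_\lambda)\le20c_0\sqrt V$. Since reducing $\lambda$ at most doubles $V_T$, the minimax upper bound follows.

**Lower bound.** Set $v=r_T(a)/2\in(0,1/2]$. We claim that there are finitely many numbers $v_S$ with
$$0\le v_S\le1/T,\qquad\sum_{S\ni j}v_S\le a_j^2\ \text{ for all }j,\qquad\sum_Sv_S=v^2.\tag{4}$$
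It suffices to reach a total of at least $v^2$ and then scale down. If $\sum a_j^2=\infty$, use $v_{\{j\}}=\min\{a_j^2,1/T\}$ for enough $j$.

Otherwise, choose $J$ with $\sum_{j>J}a_j^2\le2v^2$. By linear programming duality, the largest total over sets $S\subset\{1,\dots,J\}$ is
$$v_*=\min_{\gamma\ge0}\Big\{\sum_{j\le J}\gamma_ja_j^2+\frac1T\sum_{S\subset\{1,\dots,J\}}(1-\gamma(S))_+\Big\}.$$
Take a minimizer, and put $\lambda_j=\min\{2\gamma_j,1\}$ for $j\le J$ and $\lambda_j=1$ otherwise. Every $S\in\mathcal S_\lambda$ has $\gamma(S)<1/2$. Hence $4v^2\le V_T(\lambda)\le2v_*+2v^2$, which proves the claim.

Let the $\sigma_S$ be independent and uniform on $[-1,1]$. With $\epsilon=1/6$, set
$$F(z)=\epsilon\sum_S\sigma_S\sqrt{v_S}\,\chi_S(z),\qquad\mu(w,z)=w\,\phi(F(z)).$$
By (4) and (F1), $\|D_j\mu\|\le a_j$ for every draw. Given $\sigma$ and the treatments, let the $W_tY_t$ be independent signs with means $m_t=\phi(F(Z_t))$. The average regret is
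$$\mathsf E[|m_T|-\hat um_T]\ge\mathsf E|F(Z_T)|-\mathsf E[\hat uF(Z_T)]-2\mathsf EF(Z_T)^2.\tag{5}$$
Here $\mathsf EF(Z_T)^2=\epsilon^2v^2/3$, and $\mathsf E|F(Z_T)|\ge\epsilon v/3$ by (F3).

For fixed treatments, the mean of $\hat u$ is a multilinear function $G(m_0,\dots,m_{T-1})$. Its derivative $\partial_tG$ is the conditional mean of $\hat u(W_tY_t-m_t)/(1-m_t^2)$. Bessel's inequality gives $\sum_t(1-m_t^2)(\partial_tG)^2\le1$, so $|\nabla G|^2\le4/3$.

We now integrate by parts in the prior, as in the van Trees inequality (Gill and Levit, 1995). The identity $\mathsf E[\sigma_Sh(\sigma_S)]=\frac12\mathsf E[(1-\sigma_S^2)h'(\sigma_S)]$ yields
$$\mathsf E[\hat uF(Z_T)]=\frac{\epsilon^2}2\,\mathsf E\sum_{t=0}^{T-1}\partial_tG\,\phi'(F(Z_t))\sum_Sv_S(1-\sigma_S^2)\chi_S(Z_tZ_T).$$
By the Cauchy–Schwarz inequality, (F2) and (4), this is at most $\epsilon^2(T\sum_Sv_S^2/3)^{1/2}\le\epsilon^2v/\sqrt3$. Hence (5) is at least $v(\epsilon/3-\epsilon^2)=r_T(a)/72$. ∎

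### A.3 Proof of Theorem 2.2

Normalize the weights of a matching rule to sum to one, unless they all vanish.

**Lemma A.1.** *Let $0\le b_j\le a_j$, with finitely many nonzero, and let $b\in(0,1]$ satisfy $\sum b_j^2\le b^2$. Define*
$$\Delta^2=\sum_t\omega_t^2+\sum_jb_j^2\Big(1-\sum_t\omega_tW_{t-j}W_{T-j}\Big)^2,$$
*with $\Delta=\infty$ if all weights vanish. If $\Pr(\Delta\ge\delta b)\ge\delta$ for some $\delta\in(0,1]$, then the worst-case regret on $\mathcal P_\infty(a)$ is at least $c(\delta)b$, where $c(\delta)>0$.*

*Proof.* Draw independent fair signs $\sigma_j,\eta_t$ and an independent $\beta$ uniform on $[-5,5]$. For $0<\epsilon\le1/2$, put
$$F(z)=\epsilon\Big(\beta b+\sum_j\sigma_jb_jz_j\Big),\qquad Y_t=W_t\,[\phi(F(Z_t))+\eta_t/2].$$
Given $(\beta,\sigma)$, this process belongs to $\mathcal P_\infty(a)$. Condition on treatments with $\delta b\le\Delta<\infty$. The rule takes the sign of $F(Z_T)+U+U'$, where
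$$U=\sum_t\omega_t[F(Z_t)-F(Z_T)+\eta_t/2],\qquad\mathsf E|U'|\le\max_t\mathsf EF(Z_t)^2\le10\epsilon^2b^2.$$

The variable $U$ does not involve $\beta$, and $\mathsf EU^2\ge\epsilon^2\Delta^2$. By (F3) and Chebyshev's inequality, with probability at least $1/8$ we have both $|U|\ge\epsilon\delta b/2$ and $|\sum_j\sigma_jb_jW_{T-j}|\le4b$. Given this, with probability $\delta/80$ over $\beta$,
$$-\operatorname{sign}(U)\,F(Z_T)\in[\epsilon\delta b/8,\ \epsilon\delta b/4].$$
Also $\Pr(|U'|\ge\epsilon\delta b/4)\le40\epsilon/\delta$, which equals $\delta/1280$ for $\epsilon=\delta^2/51200$. With conditional probability at least $\delta/1280$, the rule therefore errs and loses $2|\phi(F(Z_T))|\ge\epsilon\delta b/8$.

If all weights vanish, the rule chooses $1$. The same argument then applies with $1$ in place of $\operatorname{sign}(U)$. ∎

**Part (i).** The upper bound is contained in Theorem 2.1. For the lower bound, let $A$ count the dates $m\le t<T$ that match date $T$, and put $\ell=T2^{-m}$. By (F2), $\mathsf EA=(T-m)2^{-m}$.

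First take all $b_j=0$ and $b^2=\min\{1,1/\ell\}$. Then $\Delta^2=1/A$ and $\Pr(A\le2\ell)\ge1/2$, so Lemma A.1 gives regret $\gtrsim b$. It remains to obtain the bias term when $\ell\ge1$ and $\sum_{j>m}a_j^2>0$. In that case $m\le T/2$, and so $\mathsf EA\ge\ell/2$.

Two distinct dates $s,t\le T-m$ both match with probability $2^{-2m}$. This follows from (F2), since the last $m$ treatments are independent of their windows. The number of matches at later dates has second moment at most $m^22^{-m}\le9/8$. Hence
$$\mathsf EA^2\le2(\ell+\ell^2+9/8)\le7\ell^2.$$

Choose $b_j$ supported on $j>m$, with $\sum b_j^2=b^2=\frac12\min\{1,\sum_{j>m}a_j^2\}$, and define
$$B=\sum_{t\text{ matching}}\sum_j\frac{b_j^2}{b^2}\,1\{W_{t-j}\ne W_{T-j}\}\le A.$$
Then $\mathsf EB=\mathsf EA/2$ by (F2), and $\Delta\ge2bB/A$ by Jensen's inequality, where $0/0=0$. The Cauchy–Schwarz inequality gives $\mathsf E[B/A]\ge(\mathsf EB)^2/\mathsf E[AB]\ge1/112$. Since $B/A\le1$, Lemma A.1 applies with $\delta=1/224$.

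**Part (ii).** The claim is trivial if $r_T(a)=1$. Otherwise take a nondecreasing $\lambda$ with $V_T(\lambda)\le1$. Put $q=\lfloor\log_2T\rfloor+1$ and $m=\#\{j:\lambda_j<1/q\}$. If $m\ge q$, then $|\mathcal S_\lambda|\ge2^q>T$, a contradiction. Thus $m<q$, and all subsets of $\{1,\dots,m\}$ lie in $\mathcal S_\lambda$. It follows that $2^m/T+\sum_{j>m}a_j^2\le qV_T(\lambda)$.

**Part (iii).** Assume $a_n>0$. Take $b=\min\{1,\sqrt n\,a_n\}$, with $b_j=b/\sqrt n$ for $j\le n$ and $b_j=0$ otherwise. By (F2) and (F4), with probability at least $1-Te^{-n/8}\ge1/2$, every sample history differs from $Z_T$ in at least $n/4$ of the first $n$ lags. Jensen's inequality then gives $\Delta\ge b/2$, and Lemma A.1 applies. ∎

### A.4 Proof of Proposition 3.1

A stationary two-state chain is reversible. Under $\nu$, the sequence $x_0,x_1,\dots$ is therefore a Markov chain whose initial and transition probabilities lie in $[\kappa,1-\kappa]$. Reversing one lag changes at most two of these factors, so
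$$\|f^j\|\le\|f\|/\kappa.\tag{6}$$
Write $\mathcal E(f)=\sum_j\lambda_j\|D_jf\|^2$ and $d_k=\dim\mathcal V_k$.

**Lemma A.2.** *There is $L=L(\kappa)\ge1$ such that, for every $k>0$:*

*(a) $\operatorname{Var}_\nu f\le L\sum_j\|D_jf\|^2$ for every bounded measurable $f$;*

*(b) $\|f-\Pi_kf\|^2\le L\,\mathcal E(f)/k$ for every function $f$ of lags $0,\dots,N$;*

*(c) $\mathcal E(P)\le Lk\|P\|^2$ and $\|P\|_\infty\le d_k^L\|P\|$ for every $P\in\mathcal V_k$.*

*Proof.* Generate the chain from independent variables, by $x_0=\varepsilon_0$ and $x_j=\varepsilon_j(x_{j-1})$. Here $\varepsilon_j(1)$ and $\varepsilon_j(-1)$ are independent draws from the two rows of the transition matrix. Redraw $\varepsilon_j$ to obtain $x'$. The two paths disagree on a possibly empty interval that starts at $j$ and is almost surely finite. With $y^{(i)}=(x'_{\le i},x_{>i})$, telescoping gives
$$|f(x)-f(x')|\le2\sum_{i\ge j}1\{x_i\ne x_i'\}\,|D_if(y^{(i)})|.$$

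Restricted to the event $\{x_i\ne x_i'\}$, the law of $y^{(i)}$ is at most $\kappa^{-1}(1-\kappa)^{i-j}\nu$. Indeed, each step of continued disagreement contributes a factor of at most $1-\kappa$, and continuing from $x_i$ instead of $x_i'$ contributes at most $1/\kappa$. The Minkowski and Cauchy–Schwarz inequalities now give
$$\mathsf E|f(x)-f(x')|^2\lesssim\sum_{i\ge j}(1-\kappa)^{(i-j)/2}\|D_if\|^2.$$
Multiply by $\lambda_j$, sum over $j$, and use (F5) and the monotonicity of $\lambda$. This yields
$$\sum_S\lambda(S)\,\mathsf Ef_S^2\lesssim\mathcal E(f).$$
Taking $\lambda\equiv1$ proves (a).

For (b), the variable $\tilde f=\sum_{\lambda(S)<k/2}f_S$ satisfies $\mathsf E(f-\tilde f)^2\lesssim\mathcal E(f)/k$. Given $x$, the $\varepsilon_j$ are independent, and the law of $\varepsilon_j$ depends only on $(x_{j-1},x_j)$. Hence $\mathsf E[f_S\mid x]$ depends on a set of lags of total price at most $2\lambda(S)$. It follows that $\mathsf E[\tilde f\mid x]\in\mathcal V_k$. This function is at least as close to $f$ as $\tilde f$ is.

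For (c), condition on the even lags. The odd lags are then independent, and each takes each value with probability at least $\kappa^2$. Expand $P$ in the orthonormal products of the standardized odd lags. Only sets with $\lambda(S)<k$ occur, and each lag has variance at least $\kappa^2$. Thus
$$\sum_{j\text{ odd}}\lambda_j\|D_jP\|^2\le\kappa^{-2}k\|P\|^2.$$
The even lags are handled in the same way, which proves the first inequality.

The expansion has at most $d_k$ terms. Each involves at most $\log_2d_k$ lags, because the family of sets is closed under taking subsets. Each standardized lag is at most $1/\kappa$ in absolute value. With the other parity fixed, the maximum of $P^2$ over one parity is therefore at most $d_k^{L}$ times its mean, provided $L\ge1+2\log_2(1/\kappa)$. This holds under any product law whose marginal probabilities are at least $\kappa^2$, and hence under any mixture of such laws. The marginal law of the even lags is such a mixture. For any fixed odd and even values $(o,e)$, we conclude that
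$$P(o,e)^2\le d_k^L\,\mathsf E_\nu P(o,x_{\rm even})^2\le d_k^{2L}\|P\|^2.\qquad∎$$

**Step (i): multiplication by $g$.** Put $k=4L^2$ and $k_0=k+1$. Let $A$ be the maximum of $\|gP\|$ over $P\in\mathcal V_1$ with $\|P\|=1$, and let $P$ attain it. For $Q\in\mathcal V_k$ we have $PQ\in\mathcal V_{k_0}$, so
$$\langle gP,Q\rangle=\langle\Pi_{k_0}g,PQ\rangle\le r\|Q\|.$$
Hence $\|\Pi_k(gP)\|\le r$.

Next, $D_j(gP)=gD_jP+P^jD_jg$ and $D_jP\in\mathcal V_1$. By (6) and Lemma A.2(c),
$$\sqrt{\mathcal E(gP)}\le A\sqrt{\mathcal E(P)}+r/\kappa\le A\sqrt L+r/\kappa.$$
Lemma A.2(b) then gives $A\le r+A/2+r/(2\kappa)$. Therefore $A\le2r/\kappa$.

**Step (ii): exponential tails.** Let $F=e^{\theta|g|}$ with $\theta=\kappa/(4\sqrt L\,r)$. The inequality $|e^s-e^t|\le|s-t|(e^s+e^t)/2$ and (6) imply $\mathcal E(F)\le(\theta r/\kappa)^2\|F\|^2$. By Lemma A.2(b), $\|F-\Pi_1F\|\le\|F\|/4$.

For the set $B=\{|g|>8r/\kappa\}$, Step (i) gives $\|1_B\Pi_1F\|\le\|F\|/4$. Thus $\|1_BF\|\le\|F\|/2$, and
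$$\|F\|\le2\|1_{B^c}F\|\le2e^{8\theta r/\kappa}\le2e^2.\qquad∎$$

### A.5 Proof of Theorem 3.1: upper bound

Constants here depend only on $(\alpha,\kappa,c_0)$. We may assume that $T$ exceeds such a constant, since otherwise the claimed rate is bounded away from zero. Set
$$N=\lfloor\sqrt T\rfloor,\qquad\eta=\min\{1/4,(2\alpha-1)/4\}.$$
Use the prices (2) with $m=\lfloor\gamma\log T\rfloor$, and write $d=d_{k_0}$. By (3), we can fix $\gamma\in(0,1)$ so small that $d^{2L+1}$ and $\kappa^{-m}$ are both at most $T^{\eta/2}$.

**Step (i): estimation.** Let $\mathcal L$ be the compact convex set of functions $f$ of lags $0,\dots,N$ with $|f|\le1$ and $\|D_jf\|_\infty\le a_j$ for $j\ge1$. Define
$$\mu_t^N(x_0,\dots,x_N)=\int\mu_t(x_0,\dots,x_N,y)\,\nu(dy).$$
These functions and their average $\bar\mu^N$ belong to $\mathcal L$. Given the first $N+1$ coordinates, the remaining path has density at most $1/\kappa$ with respect to $\nu$. Lemma A.2(a) therefore gives
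$$\|\mu_t-\mu_t^N\|\lesssim\Big(\sum_{j>N}a_j^2\Big)^{1/2}\lesssim T^{-\eta}.\tag{7}$$

For each of the $d$ sets $S$ that define $\mathcal V_{k_0}$, put $\hat\theta_S=T^{-1}\sum_{t=N}^{T-N-1}Y_t\chi_S(X_t)$. Then
$$\mathsf E|\hat\theta_S-\langle\bar\mu^N,\chi_S\rangle|\lesssim T^{-\eta},\tag{8}$$
because the error has the following four parts.

1. Replacing $Y_t$ by $\mu_t(X_t)$ leaves an average of bounded martingale differences, which costs $O(T^{-1/2})$.
2. Replacing $\mu_t$ by $\mu_t^N$ costs $O(T^{-\eta})$, by (7).
3. The resulting summands have covariance $O((1-2\kappa)^{|t-s|-N})$ for $|t-s|>N$. Their average therefore has standard deviation $O(\sqrt{N/T})$.
4. The omitted dates cost at most $2N/T$.

Let $\hat\mu$ minimize $\sum_S|\langle f,\chi_S\rangle-\hat\theta_S|$ over $f\in\mathcal L$, taking the minimizer of least norm. The planner maximizes $\sum_k\hat\mu(X_k^u)$.

Put $g=\hat\mu-\bar\mu^N$ and $P=\Pi_{k_0}g$. By (8) and the definition of $\hat\mu$, we have $\mathsf E\sum_S|\langle g,\chi_S\rangle|\lesssim dT^{-\eta}$. Every Walsh coefficient of $P$ is at most $\|P\|_\infty$ in absolute value. Lemma A.2(c) thus gives
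$$\|P\|_\infty^2\le d^{2L}\langle g,P\rangle\le d^{2L}\|P\|_\infty\sum_S|\langle g,\chi_S\rangle|,$$
so that $\mathsf E\|P\|_\infty\lesssim T^{-\eta/2}$.

By (3), there is a deterministic $r\asymp m^{-\alpha}$ with $\sum_j\lambda_j\|D_jg\|_\infty^2\le r^2$. Proposition 3.1 therefore applies to $g$ outside an event of probability $O(T^{-\eta/2}/r)=O(r)$. On that event we use $|g|\le2$.

**Step (ii): maximizing over plans.** Let $M_kh(x)$ be the maximum of $|h|$ over paths that agree with $x$ at all lags $j\ge k$. With $l=\min\{k,m\}$, and for any nonnegative increasing $\psi$,
$$M_kh\le M_lh+2\sum_{l\le j<k}\|D_jh\|_\infty,\qquad\mathsf E_\nu\psi(M_lh)\le\kappa^{-l}\,\mathsf E_\nu\psi(|h|).\tag{9}$$
The second inequality holds because, given the other lags, each value of the first $l$ coordinates has probability at least $\kappa^l$.

When Proposition 3.1 applies, (9) and Jensen's inequality give $\mathsf E_\nu M_lg\lesssim rl$. For $h=\bar\mu-\bar\mu^N$, (7) and (9) give $\mathsf E_\nu M_lh\lesssim T^{-\eta/2}\lesssim r$. Both $g$ and $h$ satisfy $\|D_j\cdot\|_\infty\le2a_j$ for $j\ge1$.

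The function $g$ is $\mathcal F_{T-N-1}$-measurable, and it is evaluated at $X_k^u$ using only $u$ and $(W_{T-N},\dots,W_{T-1})$. Given $\mathcal F_{T-N-1}$, these treatments have density at most $1/\kappa$ with respect to their stationary law. Hence, for $k\le H$,
$$\mathsf E\max_u|(\hat\mu-\bar\mu)(X_k^u)|\lesssim l\,m^{-\alpha}+\sum_{l\le j<k}j^{-\alpha}\lesssim\sum_{j=1}^H(j+\log T)^{-\alpha}.$$
By Assumption 2.3, the regret is at most $2c_0$ times the average of the left side over $k$. It is also at most $2$. ∎

### A.6 Proof of Theorem 3.1: lower bound

Fix any design satisfying Assumption 2.2, and let $Y_t=\mu(X_t)$. Steps (i)–(iii) prove
$$\mathcal R^*_{T,H}\gtrsim\min\{1,\ H(H+\log T)^{-\alpha}\}.\tag{10}$$
Step (iv) treats long horizons.

**Step (i): separated histories.** Put $B=\lceil8/\kappa\rceil$, $R=\lceil C_1(H+\log T)\rceil$ and $M=BR$. Let $z_t$ be the first $M$ lags of $Z_t$, and let $z_t^u$ be the same window when the treatments are continued by the plan $u$. Write $\operatorname{dist}$ for Hamming distance.

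Continue the treatments by fair coins for the moment. By (F4), for $s\ne t$,
$$\Pr(\operatorname{dist}(z_s,z_t)\le4R)\le e^{-\kappa^2M/2}.$$
Replacing those coins by a plan changes a window in at most $H$ places. For a large enough $C_1=C_1(\kappa)\ge1$, a union bound shows that, with probability at least $1/2$,
$$\operatorname{dist}(z_s,z_t^u)>3R\quad\text{for all }u,\ \text{all }-H\le s\le T,\ \text{and all }s<t\le T+H.\tag{11}$$
Regret is nonnegative, so we may condition on treatments satisfying (11). Let $a_*=(M+H)^{-\alpha}$, and let $H_0=H_0(\kappa)$ be a large constant.

**Step (ii): $H\le H_0$.** Assign independent fair signs $\sigma$ to the words of length $M$, and set $\mu(x)=a_*\sigma(x_0,\dots,x_{M-1})$. By (11), no word reached by a plan occurs in the sample. Every rule therefore has expected welfare zero.

The two constant plans visit disjoint sets of words. Their welfare difference is $a_*/H$ times a nonzero integer combination of independent signs, and such a combination has mean absolute value at least $1$. The better of the two plans thus has expected welfare at least $a_*/(2H)$. This proves (10).

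**Step (iii): $H>H_0$.** Let $p(l)=\Pr(\mathrm{Bin}(M,1/2)\le l)$. Draw a Poisson process of codewords $c=(y,v)\in\{-1,1\}^M\times\{-1,1\}^H$, with intensity $1/p(R)$ times the uniform law. A codeword rewards the plan $v$ after histories close to $y$.

For integers $H/2\le i\le H$, let $d_{c,i}(x)$ be the Hamming distance between $(v_i,\dots,v_1,y)$ and the first $i+M$ coordinates of $x$. Put $s=\lfloor H/(10\log B)\rfloor$, which is at least $1$ for large $H_0$, and $b=\min\{a_*,1/s\}$. Define
$$\mu(x)=b\,\max_{c,i}\ \min\{s,\ (R+s-d_{c,i}(x))_+\},$$
where an empty maximum is zero. This function takes values in $[0,bs]\subset[0,1]$ and obeys the carryover bounds.

The number of codewords with $\operatorname{dist}(y,z_T)\le R$ is Poisson with mean one. If there is such a codeword, its plan $v$ earns $bs$ in at least half of the periods. Hence
$$\mathsf E\max\mathcal W_T\ge bs/4.\tag{12}$$

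Call $c$ *active* at $x$ if $d_{c,i}(x)\le R+s$ for some $i$. Comparing consecutive binomial coefficients gives $p(l+1)\le Bp(l)$ for $l\ge R$, and $p(l-1)\le p(l)/(B-1)$ for $l\le R$. Thus $p(R+s-l)\le B^s7^{-l}p(R)$ for all $l\ge0$. Average this over the $\mathrm{Bin}(i,1/2)$ number $l$ of mismatches in the first $i$ coordinates, and sum over $i$. The expected number of codewords active at any fixed $x$ is then at most
$$HB^s(4/7)^{H/2}\le He^{-H/6}.\tag{13}$$

Split the space of codewords into three parts, which are deterministic given the treatments.

1. *Codewords active at some $X_t$ with $0\le t<T-H$.* None is active at any $X_k^u$. Otherwise, for some $i'$ and $i$, both $z_{t+1-i'}$ and $z^u_{T+k-i}$ would lie within $R+s$ of $y$. Their distance would be at most $2R+2s\le3R$, contradicting (11).
2. *Other codewords active at some sample date.* There are at most $H$ remaining dates. By (13), the probability that any such codeword is drawn is at most $H^2e^{-H/6}$.
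3. *Codewords active at no sample date.* They do not affect the data, so this part of the Poisson process is independent of $\hat u$. By (13), one of them is active at $X_k^{\hat u}$ with probability at most $He^{-H/6}$.

Every rule therefore has expected welfare at most $bs(H^2+H)e^{-H/6}$, which is at most $bs/8$ for large $H_0$. With (12), the regret is at least $bs/8\gtrsim\min\{1,a_*H\}$. This proves (10).

**Step (iv): long horizons.** Let $n=\lceil2^{\alpha+2}\kappa^{-2}\log T\rceil$. If $H<2n$, then (10) already has the order claimed in the theorem. Otherwise drop the conditioning on (11), and put
$$J=\lfloor H/2\rfloor\ge n,\qquad b_j=(j+n)^{-\alpha},\qquad b=\sum_{j=1}^Jb_j.$$
Consider the two models
$$\mu_\pm(x)=\pm\min\{1,b\}\Big(\frac\kappa2-\frac1b\sum_{j=1}^Jb_j1\{x_j=-1\}\Big)_+.$$
Both obey the carryover bounds. Sustained treatment is beneficial in the first and harmful in the second.

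Since $b^2/\sum b_j^2\ge b/b_1\ge2^{-\alpha}n$, (F4) shows that each sample outcome is nonzero with probability at most $T^{-2}$. With probability at least $1/2$, the two models thus produce identical data. On that event, the sum of the two regrets of any plan equals $\max\mathcal W_T-\min\mathcal W_T$ under $\mu_+$.

Under $\mu_+$, always treating is at least as good as never treating in every period. It is better by $\kappa\min\{1,b\}/2$ in each period $k>J$. The sum of the two regrets is therefore at least $\kappa\min\{1,b\}/4$. Finally, $b\gtrsim\sum_{j=1}^H(j+\log T)^{-\alpha}$, which completes the proof. ∎
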